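# Minimax survey schemes for stochastic gradient descent, with applications to the complexity of convex $M$-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary information about a large dataset can be used to draw better mini-batches. We determine how many gradient evaluations it can save in convex $M$-estimation. The information may be any family of quadratic constraints on the individual gradients and on their variations with the parameter. This covers size measures, strata, regression residuals, smoothness in covariates and kernels. For every such family, we prove that the cost of minimizing a smooth convex empirical risk is given, up to subpolynomial factors, by one formula. The information enters this formula only through the minimax sample size for estimating a population mean. The lower bound holds for all adaptive randomized algorithms. When only the gradients themselves are constrained, an accelerated Horvitz–Thompson descent, repeating one fixed survey, is optimal up to logarithmic factors.

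## 1. Introduction

The gradient of an empirical risk is a population mean, and a mini-batch is a survey of that population. Clémençon, Bertail, Chautru and Papa [1] built on this observation to define the Horvitz–Thompson gradient descent (HTGD). They showed that inclusion probabilities based on auxiliary information can reduce its asymptotic variance, and they found the best Poisson design. Related methods use stratified, determinantal, general unbiased or model-assisted sampling [2, 3, 4, 5], or interpolation in the data [6, 7]. These works give upper bounds for particular procedures. Matching lower bounds are known for unstructured classes, such as gradients with bounded variance or sums of equally smooth functions [8, 9, 10, 11, 12, 13]. Survey statisticians have a minimax theory of designs [14, 15], but it concerns a single mean. The closest general result is that of Scaman, Even, Le Bars and Massoulié [16], who relate minimax excess risk to minimax estimation error for general classes of gradients. Their lower bound reflects one estimation problem and does not count how often that problem must be solved along the way.

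We address the question behind [1]: given some auxiliary information, how many gradient evaluations does the best algorithm need? Suppose that the empirical risk is convex and $L$-smooth, with a minimizer of norm at most $R$. Let $n(s)$ be the minimax sample size for estimating its gradient within $s$. Let $n_r(s)$ be the corresponding size for the change of the gradient over a distance $r$. We show that, **whatever the information**, the cost of reaching excess risk $\varepsilon$ is governed by

$$
\mathfrak C(\varepsilon)=n\Big(\frac{\varepsilon}{R}\Big)+\max_{1\le k\le\sqrt{LR^2/\varepsilon}}\ k\; n_{R/k^{3/2}}\Big(\frac{\varepsilon\sqrt k}{R}\Big).\tag{1}
$$

For each integer $k$, every algorithm must pay for $k$ separate surveys of precision about $\varepsilon\sqrt k/R$, and there is essentially no other obstruction. When $n_r(s)$ is proportional to $s^{-2}$, all values of $k$ give the same cost. This is why optimization and estimation costs add in the classical convex theory, although they multiply for nonconvex risks [12]. Once a design beats the Monte Carlo rate, the product appears in the convex case too.

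The main difficulty is the lower bound. Known convex constructions hide each new direction in a few units. General information may forbid this, so that every query reveals a vector weakly correlated with the hidden direction, and a weak correlation is enough to advance along the usual convex chains. Peng, Tang and Jia [13] handle densely hidden directions by means of nonconvex gates. Our main new tool is a *convex* gate which stays closed under weak correlation and is *affine* in the hidden vector. The second property is what makes it compatible with arbitrary information.

Section 2 defines the model and Section 3 describes the algorithm. The results are stated in Section 4 and illustrated in Section 5. Lower bounds and examples are proved in Appendix A, and upper bounds in Appendix B.

## 2. Theoretical background

Vector norms are Euclidean and matrix norms are operator norms. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

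### 2.1 Auxiliary information

A *population* is a family $x=(x_1,\dots,x_N)$ of vectors in a Euclidean space of any dimension, with mean $\bar x$. An *information* is a nonempty set $\mathcal M$ of symmetric positive semidefinite $N\times N$ matrices $M$ with $M\mathbf 1=0$. Set

$$
\|x\|_{\mathcal M}^2=\sup_{M\in\mathcal M}\sum_{i,j}M_{ij}\langle x_i,x_j\rangle\in[0,\infty].
$$

Each of these quadratic forms is a sum of squared norms of contrasts between units. Hence $\|\cdot\|_{\mathcal M}$ satisfies the triangle inequality and ignores a shift common to all units. For every linear map $A$,

$$
\|(Ax_i)_i\|_{\mathcal M}\le\|A\|\,\|x\|_{\mathcal M}.\tag{2}
$$

**Example 1.** Each statement below, and any conjunction of them, has the form $\|x\|_{\mathcal M}\le1$.

- *Size measures:* $\|x_i-x_j\|\le a_i+a_j$.
- *Strata:* the variance within stratum $h$ is at most $\sigma_h^2$.
- *Regression:* the mean squared residual of $x_i$ on known covariates $(1,W_i)$ is at most $\sigma^2$.
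- *Smoothness:* $\|x_i-x_j\|\le\|W_i-W_j\|^\alpha$, or a bound on the Dirichlet energy of $x$ on a graph.
- *Kernels:* $\|\sum_i c_ix_i\|^2\le c^T\Gamma c$ whenever $\sum_i c_i=0$, for a known positive definite $\Gamma$.

### 2.2 Iterative $M$-estimation and its cost

Let $\psi_i=\psi(Z_i,\cdot)$, $1\le i\le N$, be differentiable losses on $\mathbb R^q$, and let $F=N^{-1}\sum_i\psi_i$ be the empirical risk. Write $\nabla\psi(\theta)$ for the population $(\nabla\psi_i(\theta))_i$.

**Assumption 1.** $F$ is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$.

**Assumption 2.** For a known information on *levels* $\mathcal M$, a known information on *changes* $\mathcal M'$, and all $\theta,\theta'$,

$$
\|\nabla\psi(\theta)\|_{\mathcal M}\le1,\qquad\|\nabla\psi(\theta)-\nabla\psi(\theta')\|_{\mathcal M'}\le\|\theta-\theta'\|.
$$

Either information may be the trivial one, $\{0\}$. The individual losses need not be convex.

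A *query* $(i,\theta)$ returns $\psi_i(\theta)$ and $\nabla\psi_i(\theta)$. An algorithm chooses its queries, its stopping time and its output $\hat\theta$ as measurable functions of past answers and of a random seed. It is required to achieve $F(\hat\theta)-\min F\le\varepsilon$ with probability at least $2/3$ on every instance satisfying both assumptions. We denote by $\operatorname{Cost}(\varepsilon)$ the supremum over $q$ of the minimax expected number of queries. Throughout,

$$
\kappa=LR^2/\varepsilon\ge16.
$$

### 2.3 Minimax surveys

A *strategy* is a random vector $w\in\mathbb R^N$, taking finitely many values, with $\sum_iw_i=1$. Its sample is the support of $w$, and it estimates $\bar x$ by $\sum_iw_ix_i$. Its *size* is the expected number of sampled units. It is *unbiased* if $\mathbb Ew_i=1/N$ for all $i$. Its *error* under an information $\mathcal N$ is

$$
\sup_{\|x\|_{\mathcal N}\le1}\Big\|\sum_iw_ix_i-\bar x\Big\|_2 .
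$$

Let $n_{\mathcal N}(s)\in[1,N]$ be the infimum of the sizes of strategies with error at most $s$. The quantities in (1) are

$$
n(s)=n_{\mathcal M}(s),\qquad n_r(s)=n_{\mathcal M_r}(s),\qquad\mathcal M_r=\mathcal M\cup r^{-2}\mathcal M'.
$$

They are nonincreasing in $s$, and $n_r$ is nondecreasing in $r$. An empty maximum in (1) is zero, so $\mathfrak C$ is nonincreasing. Since $\operatorname{Cost}$ is itself an infimum, we argue below as if the infima over strategies were attained.

## 3. Accelerated Horvitz–Thompson gradient descent

The basic procedure feeds survey estimates to accelerated stochastic approximation [9].

> **Accelerated HTGD**
>
> *(Input.)* A strategy, a smoothness constant $\Lambda$, a starting point $y$, a number of iterations $T$.
>
> 1. *(Initialization.)* Set $z_0=\theta_0=y$, $a_t=t/(4\Lambda)$ and $A_t=a_1+\dots+a_t$, with $A_0=0$.
> 2. *(Iterations.)* For $t=1,\dots,T$:
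>    - Set $v_t=(A_{t-1}\theta_{t-1}+a_tz_{t-1})/A_t$.
>    - Draw a fresh $w$ and compute $\hat g_t=\sum_iw_i\nabla\psi_i(v_t)$.
>    - Set $z_t=z_{t-1}-a_t\hat g_t$ and $\theta_t=(A_{t-1}\theta_{t-1}+a_tz_t)/A_t$.
>
> *(Output.)* $\theta_T$.

Minimax strategies may be biased, and a bias does not average out over the iterations. We reduce it by a *multi-phase survey*. Let $\hat g^{(0)},\dots,\hat g^{(J)}$ be estimators whose error bounds double from each to the next, and set

$$
\hat g=\hat g^{(J)}+\sum_{\ell<J}\frac{I_\ell}{p_\ell}\big(\hat g^{(\ell)}-\hat g^{(\ell+1)}\big),\qquad p_\ell=\min\{1,J4^{\ell-J}\}.\tag{3}
$$

The $I_\ell$ are Bernoulli variables with parameters $p_\ell$, independent of each other and of the estimators. Only the estimators that actually appear are computed. This is a Horvitz–Thompson estimator [17] of a telescoping sum under a Poisson design. It is known in simulation as randomized multilevel Monte Carlo [18], and has been applied to convex optimization in [19, 20].

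To exploit information on changes, Appendix B nests this procedure within itself. Each layer solves proximal subproblems for the layer above, as in [19, 21], and surveys only differences from its own starting point, as in [22].

## 4. Main results

### 4.1 A lower bound for all algorithms

**Theorem 1 (Lower bound).** *For all $N,\mathcal M,\mathcal M'$, we have $\operatorname{Cost}(\varepsilon)\ge\frac12n(48\varepsilon/R)$. Moreover, for every integer $1\le k\le c\sqrt\kappa$,*

$$
\operatorname{Cost}(\varepsilon)\ge\frac k2\;n_{R/k^{3/2}}\Big(C\log(2k)\frac{\varepsilon\sqrt k}R\Big).
$$

*In particular, $\operatorname{Cost}(\varepsilon)\ge\frac14\mathfrak C(C\varepsilon\log\kappa)$. These bounds hold for $\mathcal C^\infty$ losses with an $(\varepsilon/R^2)$-strongly convex risk, in a dimension polynomial in $N$ and $\kappa$, even if a query returns all derivatives of $\psi_i$.*

### 4.2 Optimality of Horvitz–Thompson descent

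Set $s_*=\varepsilon\kappa^{1/4}/R$.

**Theorem 2 (Information on levels).** *Let $\mathcal M'=\{0\}$.*

*(i) For every $\mathcal M$, accelerated HTGD with a multi-phase survey achieves*

$$
\operatorname{Cost}(\varepsilon)\le C(\log\kappa)^2\,\mathfrak C(c\varepsilon).
$$

*(ii) If an unbiased strategy of size $\nu$ has error at most $s_*/46$, then*

$$
c\sqrt\kappa\;n(Cs_*\log\kappa)\le\operatorname{Cost}(\varepsilon)\le8\sqrt\kappa\;\nu,
$$

*and accelerated HTGD with this strategy achieves the upper bound.*

In this setting the design can therefore be fixed before any gradient is seen. Adapting it, storing gradients or evaluating higher derivatives can gain only logarithmic factors in cost and precision.

### 4.3 The general case

**Theorem 3 (Information on levels and changes).** *Let $\omega=\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)=\kappa^{o(1)}$. For all $N,\mathcal M,\mathcal M'$,*

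$$
\tfrac14\,\mathfrak C(C\varepsilon\log\kappa)\le\operatorname{Cost}(\varepsilon)\le\omega\,\mathfrak C(\varepsilon/\omega).
$$

No constant depends on $N$ or on the information. The upper bounds hold in every dimension and use gradients only.

**Corollary 1 (Strongly convex risks).** *Suppose instead that $F$ is $\mu$-strongly convex and $L$-smooth, with $L\ge16\mu$ and a minimizer of norm at most $R_0$, where $R_0\ge\sqrt{\varepsilon/\mu}$. Define $\mathfrak C$ with $R=\sqrt{\varepsilon/\mu}$, so that $\kappa=L/\mu$. Then the minimax cost lies between $\frac14\mathfrak C(C\varepsilon\log\kappa)$ and $C\log(2R_0/R)\,\omega\,\mathfrak C(\varepsilon/\omega)$.*

## 5. Illustrative examples

### 5.1 Size measures and Poisson schemes

Let $a_1\ge\dots\ge a_N>0$, and let $\mathcal M$ express $\|x_i-x_j\|\le a_i+a_j$. Put

$$
S_m=\frac1N\sum_{i\ge2m}a_i,\qquad m(s)=\min\{m\ge1:\ S_m^2\le ms^2\}.
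$$

Consider the Poisson design with $p_i=1$ for $i<2m$ and for $i=N$, and $p_i=\min\{1,ma_i/(NS_m)\}$ otherwise. Apply the Horvitz–Thompson estimator to the differences $x_i-x_N$, and add $x_N$.

**Proposition 1.** *For $m=m(s/2)$, this strategy is unbiased, has error at most $s$, and has size at most $3m(s/2)$. Conversely, $n(s)\ge m(2s)/2$.*

When $\mathcal M'=\{0\}$, Theorem 2(ii) gives

$$
c\sqrt\kappa\;m(Cs_*\log\kappa)\le\operatorname{Cost}(\varepsilon)\le C\sqrt\kappa\;m(cs_*).
$$

Poisson sampling proportional to size, the kind of design advocated in [1], is thus nearly optimal among all algorithms once it is combined with acceleration. This holds for every vector of sizes.

Equal sizes correspond to having no auxiliary variable. With size $\sigma$ for levels and $\delta$ for changes, Proposition 1 gives $n_r(s)\asymp\min\{N,1+\min(\sigma,\delta r)^2/s^2\}$, and

$$
\mathfrak C(\varepsilon)\asymp\sqrt\kappa+\min\Big\{\frac{\sigma^2R^2}{\varepsilon^2},\ N\sqrt\kappa,\ N+N^{3/4}\sqrt{\delta R^2/\varepsilon}\Big\}.
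$$

Formula (1) therefore contains the known rates of accelerated stochastic approximation [9], of full-gradient acceleration, and of variance reduction for convex sums of nonconvex or similar functions [11, 23, 24].

### 5.2 Smoothness in covariates

Let the $W_i$ form a regular grid of $[0,1]^d$. Let $\mathcal M$ express $\|x_i-x_j\|\le\|W_i-W_j\|^\alpha$, with $0<\alpha\le1$, and set $\beta=2d/(d+2\alpha)$.

**Proposition 2.** *Fix $d$ and $\alpha$, and let $L=R=1$ and $N\ge\varepsilon^{-3}$. As $\varepsilon\to0$, $\operatorname{Cost}(\varepsilon)=\varepsilon^{-E+o(1)}$, where $E$ is as follows.*

| Information on changes | $E$ | $E$ for $d=\alpha=1$ |
|---|---|---|
| none | $1/2+3\beta/4$ | $1$ |
| $\lVert x_i-x_j\rVert\le1$ | $(4+4\beta)/(8-\beta)$ | $10/11$ |
| $\lVert x_i-x_j\rVert\le\lVert W_i-W_j\rVert^\alpha$ | $\beta$ | $2/3$ |

Without the covariates the exponent is $2$. Auxiliary information thus changes the rate and not only the constant. In the last row, the whole minimization costs about as much as a single survey.

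## 6. Conclusion

For every quadratic auxiliary information, the gradient complexity of smooth convex $M$-estimation reduces to a minimax problem of survey sampling. The bounds match up to logarithmic factors in cost and precision for information on levels, and up to factors $\kappa^{o(1)}$ in general. We do not know whether these gaps can be removed.

The results count queries, and do not include the work of finding or drawing a minimax design. The information is assumed to hold uniformly in the parameter. Convexity of each individual loss is not a quadratic constraint and can lower the cost further [10]. Its interaction with general auxiliary information remains open.

## Appendix A - Technical proofs

### A hard survey

Gaussian priors obtained by duality are a standard tool for quadratically constrained parameter sets; see [25]. We need the following version.

**Lemma 1.** *Let $\mathcal N$ be an information, $s>0$ and $p\ge4N$. Let $\xi$ be uniform on $\{\pm p^{-1/2}\}^p$. There is a random population $Y$ in $\mathbb R^p$, independent of $\xi$, such that:*

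*(a) $\bar Y=0$ and $\mathbb P\{\|Y\|_{\mathcal N}>16/s\}\le e^{-p/8}$;*

*(b) if a procedure adaptively observes fewer than $n_{\mathcal N}(s)$ of the vectors $\xi+Y_i$ and returns $x\in\mathbb R^p$, then $\mathbb P\{\langle\xi,x\rangle>\|x\|/2\}\le2^Ne^{-p/32}$.*

*Proof.* Let $\mathcal W$ be the set of vectors $w$ with $\mathbf 1^Tw=1$ and fewer than $n_{\mathcal N}(s)$ nonzero entries. Let $\Pi$ be the orthogonal projector on $\{z\perp\mathbf 1:\ Mz=0\text{ for all }M\in\mathcal N\}$, and set

$$
\mathcal K=\{K\succeq0:\ K\mathbf 1=0,\ K\Pi=0,\ \operatorname{Tr}(MK)\le1\text{ for all }M\in\mathcal N\}.
$$

This closed convex set contains $0$ and no ray from $0$, so it is compact.

Consider a strategy with values in $\mathcal W_0=\mathcal W\cap\ker\Pi$. Removing from a population its components along $\mathbf 1$ and along the range of $\Pi$ changes neither its seminorm nor the estimation error. Passing to Gram matrices, the squared error of the strategy is therefore $\max_{K\in\mathcal K}\mathbb E[w^TKw]$. This exceeds $s^2$, because the size is below $n_{\mathcal N}(s)$. The minimax theorem, applied to the compact convex set $\mathcal K$ and the convex hull of $\{ww^T:w\in\mathcal W_0\}$, gives $K_0\in\mathcal K$ with $w^TK_0w\ge s^2$ on $\mathcal W_0$. If $\mathcal W_0$ is empty, take $K_0=0$.

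For $t$ large enough, $K=K_0+t\Pi$ satisfies

$$
w^TKw\ge s^2/4\quad\text{for all }w\in\mathcal W.\tag{4}
$$

Indeed, the image of $\mathcal W$ under $w\mapsto(K_0^{1/2}w,\Pi w)$ is a finite union of affine spaces, hence closed. If (4) failed for every $t$, this image would contain a point $(z,0)$ with $\|z\|\le s/2$, contradicting the choice of $K_0$. We still have $K\mathbf 1=0$ and $\operatorname{Tr}(MK)\le1$.

Let the $Y_i$ be the rows of $8s^{-1}p^{-1/2}K^{1/2}G$, where $G$ is an $N\times p$ standard Gaussian matrix. The bound $\mathbb P\{\|G\|>\sqrt N+\sqrt p+u\}\le e^{-u^2/2}$ of [26] gives $\|G\|\le2\sqrt p$ with probability at least $1-e^{-p/8}$. On this event the Gram matrix of $Y$ is at most $256K/s^2$. This proves (a).

For (b), fix a set $S$ of fewer than $n_{\mathcal N}(s)$ units, and let $K'$ be the restriction of $64K/s^2$ to $S$. By (4), $(\mathbf 1^Tw)^2\le w^TK'w/16$ for all $w\in\mathbb R^S$. Hence $\mathbf 1_S=K'^{1/2}z$ with $\|z\|\le1/4$. Given $\xi$, the law of $(\xi+Y_i)_{i\in S}$ thus has a density with respect to the law of $(Y_i)_{i\in S}$, with second moment at most $e^{p/16}$.

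Under the latter law the observations are independent of $\xi$, and Hoeffding's inequality bounds the probability of $\langle\xi,x\rangle>\|x\|/2$ by $e^{-p/8}$. By Cauchy–Schwarz, the true probability is at most $e^{-p/32}$ for any $x$ computed from the units in $S$. On the event that an adaptive procedure observes exactly $S$, its output equals such an $x$. A union bound over $S$ finishes the proof. ∎

### A convex gate

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Fix a smooth convex $b$ with $b=0$ on $(-\infty,0]$, $b''>0$ on $(0,1)$ and $b'=1$ on $[1,\infty)$. Then $(u-1)_+\le b(u)\le u_+$.

Let $0<\tau\le1/3$ and let $\xi\in\mathbb R^p$ be a unit vector. For $y=(t,x)\in\mathbb R\times\mathbb R^p$, with $\rho=\|y\|$, define

$$
H_\xi(y)=5\chi\Big(\frac\rho\tau\Big)\frac{\rho}{1+\rho}\Big(\rho-\frac{t+\langle\xi,x\rangle}{\sqrt2}\Big)+C_0\tau^2\,b\Big(\frac{\rho-\tau}{4\tau}\Big).
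$$

**Lemma 2.** *For a large enough absolute constant $C_0\ge1$:*

*(a) $H_\xi$ is nonnegative, smooth and convex, with gradient and Hessian bounded by $C$;*

*(b) $H_\xi(y)=0$ when $\rho\le\tau$;*

*(c) $H_\xi(y)\ge\rho-1$ when $\langle\xi,x\rangle\le\|x\|/2$;*

*(d) $H_\xi(t,t\xi)\le C_0\tau t$ for $t\ge0$.*

*Proof.* Put $e=(1,\xi)/\sqrt2$ and $h(y)=\frac\rho{1+\rho}(\rho-\langle e,y\rangle)\ge0$. For $y\ne0$, let $\gamma=\langle e,y\rangle/\rho$, and write a direction as $v=\alpha y/\rho+w$ with $w\perp y$. Differentiation gives

$$
\partial_v^2h=\frac{2(1-\gamma)\alpha^2}{(1+\rho)^3}-\frac{2\alpha\langle e,w\rangle}{(1+\rho)^2}+\Big(\frac1{1+\rho}+\frac{1-\gamma}{(1+\rho)^2}\Big)\|w\|^2 .
$$

Since $|\langle e,w\rangle|\le\sqrt{1-\gamma^2}\,\|w\|\le\sqrt{2(1-\gamma)}\,\|w\|$, we obtain

$$
\partial_v^2h\ge\frac1{1+\rho}\Big(\frac{\sqrt{2(1-\gamma)}\,|\alpha|}{1+\rho}-\|w\|\Big)^2\ge0.
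$$

For $\nu=0,1,2$, the derivatives of order $\nu$ of $h$, and of the map $y\mapsto\rho y/(1+\rho)$, have norm at most

$$
C\min(\rho,1)\,\rho^{1-\nu}.\tag{5}
$$

Multiplication by a function whose derivatives of order $\nu$ are $O(\rho^{-\nu})$ preserves (5). So $\chi(\rho/\tau)h$ has bounded gradient and Hessian, and its Hessian is positive semidefinite outside the shell $2\tau\le\rho\le3\tau$.

The radial function $\tau^2b((\rho-\tau)/4\tau)$ is convex, with bounded gradient and Hessian. On that shell its Hessian is at least $cI$. Taking $C_0$ large proves (a).

Property (b) is immediate. Under the hypothesis of (c), $\langle e,y\rangle\le\sqrt{5/8}\,\rho\le4\rho/5$. Thus $H_\xi\ge\rho^2/(1+\rho)\ge\rho-1$ for $\rho\ge1$, and the claim is trivial for $\rho<1$. Finally, $h(t,t\xi)=0$, which gives (d). ∎

### Proof of Theorem 1

We use a randomly rotated chain with flat zones, following [10], and switch off the noise of earlier links, in the spirit of [12].

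**Step 1: the risk.** Let $\xi_1,\dots,\xi_k$ be unit vectors of $\mathbb R^p$. Let $U=(U_1,\dots,U_k)$ be a $q\times k(p+1)$ matrix with orthonormal columns. Write

$$
y_j=U_j^T\theta=(t_j,x_j),\qquad\rho_j=\|y_j\|,\qquad H_j=H_{\xi_j}(y_j),
$$

with $\tau=1/(12C_0k)$. Define

$$
F_0(\theta)=b(6k-t_1)+\sum_{j<k}\big[H_j+b(t_j-t_{j+1}-H_j-2)\big]+H_k .
$$

The map $(H,u)\mapsto H+b(u-H)$ is convex and nondecreasing in $H$, so $F_0$ is convex. Each term involves at most two consecutive blocks. Summing even and odd terms separately gives $\|\nabla F_0\|\le C\sqrt k$ and $\|\nabla^2F_0\|\le C$. Also $F_0\ge0$ and $F_0(0)\le6k$.

Let $B=C_1k^3$ and $\zeta(\theta)=1-\chi(\|\theta\|/B)$, and set

$$
F(\theta)=\zeta(\theta)F_0(\theta)+\frac{\|\theta\|^2}{144k^2}.
$$

The terms of $\nabla^2F$ that contain derivatives of $\zeta$ have norm at most $C\sqrt k/B$. For $C_1$ large, it follows that $I/(144k^2)\preceq\nabla^2F\preceq CI$.

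Consider the point of the range of $U$ with $y_j=6k(1,\xi_j)$ for all $j$. Its squared norm is $72k^3$. Every $b$-term displayed in $F_0$ vanishes there, and $\sum_jH_j\le k/2$ by Lemma 2(d). Hence $\min F\le k$, and the minimizer has norm at most $12k^{3/2}$.

Suppose next that $\langle\xi_j,x_j\rangle\le\|x_j\|/2$ for some $j$. Using $b(u)\ge u-1$ and Lemma 2(c), and dropping nonnegative terms,

$$
F_0(\theta)\ge(6k-t_1-1)+\sum_{l<j}(t_l-t_{l+1}-3)+(t_j-1)\ge3k.
$$

Call $\theta$ *$j$-regular* if $\|\theta\|>3B$, or if $\langle\xi_j,x_j\rangle\le\|x_j\|/2$ and $\rho_l<\tau$ for all $l>j$. The quadratic term of $F$ exceeds $3k$ when $\|\theta\|\ge2B$, and $\zeta=1$ otherwise. Therefore

$$
F(\theta)-\min F\ge2k\quad\text{at every $j$-regular point.}\tag{6}
$$

**Step 2: the losses.** Let $V_j=\sum_{l>j}\rho_l^2\,\chi(2\rho_l/\tau)$. Define smooth maps into $\mathbb R^p$, equal to zero when $\rho_j\le2\tau$, by

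$$
\Psi_j(\theta)=\frac5{\sqrt2}\,\zeta(\theta)\Big(1-\chi\Big(\frac{12V_j}{\rho_j^2}\Big)\Big)\chi\Big(\frac{\rho_j}\tau\Big)\frac{\rho_j}{1+\rho_j}\,x_j .
$$

Given populations $Y_1,\dots,Y_k$ in $\mathbb R^p$ with mean zero, set

$$
\psi_i=F-\sum_{j=1}^k\langle Y_{j,i},\Psi_j\rangle .
$$

These losses average to $F$.

On the closed support of $\Psi_j$, we have $2\tau\le\rho_j\le3B$ and $V_j\le\rho_j^2/4$. If a point lies in the supports of $\Psi_j$ and $\Psi_l$, with $l>j$, then $\rho_l^2\le V_j$, so $\rho_l\le\rho_j/2$. Each point thus lies in at most $C\log(2k)$ supports.

The function $V_j$ is nonnegative and has a bounded block-diagonal Hessian, so $\|\nabla V_j\|\le C\sqrt{V_j}$. On the support of $\Psi_j$, each of the three cutoff factors therefore has derivatives of order $\nu\le2$ bounded by $C\rho_j^{-\nu}$. By (5), the first and second derivatives of $\Psi_j$ are bounded by $C$.

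Apply (2) to $\nabla\psi_i=\nabla F-\sum_jD\Psi_j^TY_{j,i}$, and then to its derivative along a segment. This gives

$$
\begin{aligned}
\|\nabla\psi(\theta)\|_{\mathcal M}&\le C\log(2k)\max_j\|Y_j\|_{\mathcal M},\\
\|\nabla\psi(\theta)-\nabla\psi(\theta')\|_{\mathcal M'}&\le C\log(2k)\max_j\|Y_j\|_{\mathcal M'}\,\|\theta-\theta'\|.
\end{aligned}\tag{7}
$$

**Step 3: scaling.** Let $r=R/k^{3/2}$. The actual losses are $\theta\mapsto(\varepsilon/k)\,\psi_i(12\theta/r)$. Their mean has a minimizer of norm at most $R$. Its Hessian lies between $(\varepsilon/R^2)I$ and $(C\varepsilon k^2/R^2)I$, so Assumption 1 holds when $k\le c\sqrt\kappa$. The gap in (6) becomes $2\varepsilon$.

Gradients are multiplied by $12\varepsilon\sqrt k/R$, and Hessians by a further factor $12/r$. By (7), Assumption 2 holds as soon as

$$
\max_j\|Y_j\|_{\mathcal M_r}\le16/s,\qquad\text{where } s=C_2\log(2k)\,\varepsilon\sqrt k/R,\tag{8}
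$$

and $C_2$ is a large absolute constant.

Draw the pairs $(\xi_j,Y_j)$ independently from Lemma 1, applied to $\mathcal M_r$ and $s$. Draw $U$ uniformly and independently of them. We continue in the unscaled coordinates.

**Step 4: what a query reveals.** Let $\psi_i^{(j)}$ be obtained from $\psi_i$ by deleting:

- the terms $b(t_l-t_{l+1}-H_l-2)$ with $l\ge j$;
- the terms $H_l$ and $\Psi_l$ with $l>j$;
- the summands with index $l>j$ in each of $V_1,\dots,V_j$.

All deleted terms vanish near a $j$-regular point, or are multiplied there by $\zeta=0$. For the $b$-term with $l=j$, this holds because Lemma 2(c) gives $t_j-t_{j+1}-H_j-2\le\tau-1<0$. For the others it follows from $\rho_l<\tau$. Hence $\psi_i=\psi_i^{(j)}$ near every $j$-regular point.

In $\psi_i^{(j)}$ we have $V_j=0$. The pair $(\xi_j,Y_j)$ therefore enters $\psi_i^{(j)}$ only through

$$
-\frac5{\sqrt2}\,\zeta(\theta)\,\chi\Big(\frac{\rho_j}\tau\Big)\frac{\rho_j}{1+\rho_j}\,\langle\xi_j+Y_{j,i},x_j\rangle .
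$$

So the whole function $\psi_i^{(j)}$ is determined by $U_1,\dots,U_j$, the pairs $(\xi_l,Y_l)_{l<j}$, and the single vector $\xi_j+Y_{j,i}$.

**Step 5: counting queries.** Let $\bar n=\lceil n_r(s)\rceil\le N$. Simulate the algorithm for $k$ stages of $\bar n$ queries each, answering with $\psi_i^{(j)}$ during stage $j$. If it stops earlier, treat its output as its next query point.

Fix a point $\theta$ of stage $j$ in this simulation. Condition on the seed, on $U$ and on the earlier pairs. Then $x_j$ is computed from at most $\bar n-1<n_r(s)$ of the vectors $\xi_j+Y_{j,i}$. By Lemma 1(b), $\langle\xi_j,x_j\rangle>\|x_j\|/2$ has probability at most $2^Ne^{-p/32}$.

Condition instead on the seed, on all pairs and on $U_1,\dots,U_j$. Then $\theta$ is fixed, and the remaining columns of $U$ are uniform in the orthogonal complement of the earlier ones. If $\|\theta\|\le3B$, Markov's inequality gives

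$$
\mathbb P\Big\{\sum_{l>j}\rho_l^2\ge\tau^2\Big\}\le\frac{9B^2k(p+1)}{\tau^2\,(q-k(p+1))}.
$$

There are at most $kN$ points. Choose $p=\lceil C(N+\log k)\rceil$, and then $q$ polynomially large. With probability at least $0.95$, every point is regular for its stage. With probability at least $0.95$, (8) holds.

On the first event, induction and Step 4 show that the simulated and true runs coincide. By (6), the algorithm then cannot succeed with fewer than $k\bar n$ queries. So, with probability at least $\frac23\cdot0.95-0.05>\frac12$, the instance satisfies (8) and the algorithm makes at least $k\bar n$ queries. Some admissible instance therefore has expected cost at least $k\bar n/2$.

**Step 6: the initial survey.** Take $(\xi,Y)$ from Lemma 1, applied to $\mathcal M$ and $s=48\varepsilon/R$. Put $\lambda=3\varepsilon/R^2\le L$ and

$$
\psi_i(\theta)=\tfrac\lambda2\|\theta\|^2-\lambda R\,\langle\xi+Y_i,\theta\rangle .
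$$

Both assumptions hold when $\|Y\|_{\mathcal M}\le16/s$, and a query reveals only $\xi+Y_i$. If $\langle\xi,\theta\rangle\le\|\theta\|/2$, the excess risk is $\frac\lambda2\|\theta-R\xi\|^2\ge3\lambda R^2/8>\varepsilon$. Lemma 1 and the same averaging argument give $\operatorname{Cost}(\varepsilon)\ge n(s)/2$.

Averaging the two lower bounds yields the statement involving $\mathfrak C$. ∎

### Proofs of Propositions 1 and 2

Split the units into $G$ groups, and let $e_1,\dots,e_G$ be orthonormal. Suppose that a population $x_i=h_ie_{g(i)}$ satisfies the information, where $g(i)$ is the group of unit $i$, and that $N^{-1}\sum_{i\in g}h_i\ge S/G$ for every group $g$. A strategy of size at most $G/2$ misses at least $G/2$ groups on average. Its squared error is therefore at least

$$
S^2/(2G).\tag{9}
$$

*Proposition 1.* The strategy is unbiased, and its size is at most $2m+m$. If $S_m=0$ it is a census. Otherwise, since $\|x_i-x_N\|\le2a_i$, its variance is at most $N^{-2}\sum_{p_i<1}4a_i^2/p_i\le4S_m^2/m\le s^2$.

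For the converse, let $m=m(2s)-1$. We may assume $m\ge1$. Group the units by their residue modulo $2m$, and take $h_i=a_i$. By monotonicity, the $a_i$ in each group sum to at least $NS_m/(2m)$. By (9), every strategy of size at most $m$ has squared error at least $S_m^2/(4m)>s^2$. ∎

*Proposition 2.* Constants here may depend on $d$ and $\alpha$. Cut the cube into $G$ equal cells, with $G\le cN$. Drawing one unit per cell gives error $O(G^{-1/2-\alpha/d})$. The matching lower bound follows from (9), with $h_i=\frac12\operatorname{dist}(W_i,\text{cell boundary})^\alpha$. Hence $n(s)\asymp1+s^{-\beta}$ for all precisions $s\ge\varepsilon^{1+o(1)}$, which are the only ones needed.

In the second row, replace $h_i$ by $\min(h_i,r/2)$. Both error bounds become $G^{-1/2}\min(G^{-\alpha/d},r)$. In the third row, the Hölder constant of $\mathcal M_r$ is $\min(1,r)$. For $r\le1$, the three values of $n_r(s)$ are thus of order

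$$
1+s^{-\beta},\qquad1+\min\{s^{-\beta},r^2/s^2\},\qquad1+(r/s)^\beta .
$$

Up to constants, the maximum in (1) is attained at $k\asymp\varepsilon^{-1/2}$, at $k\asymp\varepsilon^{-2(2-\beta)/(8-\beta)}$ and at $k=1$, respectively. The last case uses $\beta>1/2$. The resulting exponents are those in the table, and each is at least $\beta$. Theorem 3 concludes. ∎

## Appendix B - Rate bound analysis

In the next two lemmas, $f$ is convex with a $\Lambda$-Lipschitz gradient and a minimizer $x^*$. We fix $\rho\ge\|y-x^*\|$ and write $\Delta(v)=\rho+\|v-x^*\|$. The first lemma adapts the standard analysis of [9].

**Lemma 3.** *Run the iteration of Section 3 on $f$, with errors $e_t=\hat g_t-\nabla f(v_t)$. Suppose that, given the past, $e_t$ has mean of norm at most $\Lambda\Delta(v_t)/(2T^2)$ and root mean square at most $\Lambda\Delta(v_t)/(2T^{3/2})$. Then $\mathbb Ef(\theta_T)-f(x^*)\le16\Lambda\rho^2/T^2$.*

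*Proof.* We have $\theta_t-v_t=(a_t/A_t)(z_t-z_{t-1})$ and $\Lambda a_t^2/A_t\le1/2$. Smoothness and convexity give

$$
A_tf(\theta_t)\le A_{t-1}f(\theta_{t-1})+a_tf(x^*)+a_t\langle\nabla f(v_t),z_t-x^*\rangle+\tfrac14\|z_t-z_{t-1}\|^2 .
$$

Substitute $a_t\nabla f(v_t)=z_{t-1}-z_t-a_te_t$, and use $a_t|\langle e_t,z_t-z_{t-1}\rangle|\le a_t^2\|e_t\|^2+\frac14\|z_t-z_{t-1}\|^2$. Summing over the iterations,

$$
A_t\big(f(\theta_t)-f(x^*)\big)+\tfrac12\|z_t-x^*\|^2\le\tfrac12\rho^2-\sum_{u\le t}a_u\langle e_u,z_{u-1}-x^*\rangle+\sum_{u\le t}a_u^2\|e_u\|^2 .
$$

Assume inductively that $\|z_u-x^*\|_2\le2\rho$ for $u<t$. Each $v_u$ is a convex combination of $z_0,\dots,z_{u-1}$, so $\|\Delta(v_u)\|_2\le3\rho$ for $u\le t$. Since $A_T\le T^2/(4\Lambda)$ and $\sum_ua_u^2\le T^3/(16\Lambda^2)$, the right side has expectation at most $(\frac12+\frac34+\frac9{64})\rho^2\le2\rho^2$. This closes the induction. The claim follows from $A_T\ge T^2/(8\Lambda)$. ∎

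**Lemma 4.** *Let $T=4^J$ with $J\ge1$. For $0\le\ell\le J$, suppose that routine $\ell$ estimates $\nabla f(v)$, at any $v$, with root mean square error at most $2^\ell\Lambda\Delta(v)/(7T^2)$. With the estimator (3), the conclusion of Lemma 3 holds, and routine $\ell$ is called at most $2J4^\ell$ times on average.*

*Proof.* Put $s=\Lambda\Delta(v)/(7T^2)$. Given all the $\hat g^{(\ell)}$, the estimator (3) has mean $\hat g^{(0)}$. Its bias is therefore at most $s$, and its mean squared error is at most

$$
s^2+\sum_{\ell<J}\frac{4^{J-\ell}}J\,(3\cdot2^\ell s)^2\le10Ts^2.
$$

So Lemma 3 applies. In each iteration, routine $\ell<J$ is needed with probability at most $2J4^{\ell-J}$, and routine $J$ is called once. ∎

### Proof of Theorem 2

Take $f=F$, $\Lambda=L$, $y=0$ and $\rho=R$. If $T\ge7\sqrt\kappa$, the bound of Lemma 3 is at most $\varepsilon/3$, and Markov's inequality gives the required success probability.

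For (i), choose $T=4^J\in[7\sqrt\kappa,28\sqrt\kappa)$ and set $\eta=LR^2/(7T^2)\ge c\varepsilon$. Let routine $\ell$ be a minimax survey with error $2^\ell\eta/R$. Since $4^\ell\le\sqrt{LR^2/\eta}$, Lemma 4 bounds the cost by

$$
2J\sum_{\ell\le J}4^\ell n(2^\ell\eta/R)\le2J(J+1)\,\mathfrak C(\eta).
$$

For (ii), choose $T=\lceil7\sqrt\kappa\rceil\le8\sqrt\kappa$. Then $s_*/46\le LR/(2T^{3/2})$, so Lemma 3 gives the upper bound. The lower bound is Theorem 1 with $k=\lfloor c\sqrt\kappa\rfloor$, or its first assertion if this integer is zero. ∎

### Proof of Theorem 3

Only the upper bound remains to be proved.

**Notation.** Let $\mathcal F_\lambda$ be the set of functions $F+\frac\lambda2\|\cdot\|^2+\text{affine}$. For $f\in\mathcal F_\lambda$, with minimizer $x_f$, set

$$
D_f(x)=\sqrt{2(f(x)-f(x_f))/\lambda}\ \ge\|x-x_f\|.
$$

If $\tilde f=f+\langle e,\cdot\rangle$, then $\|x_{\tilde f}-x_f\|\le\|e\|/\lambda$. Also $\frac\lambda2D_f^2\le\frac\lambda2D_{\tilde f}^2+\|e\|D_f$, so $D_f\le D_{\tilde f}+2\|e\|/\lambda$.

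We construct a procedure $\operatorname{Solve}(\lambda,r;y,g)$. It acts on the function $f\in\mathcal F_\lambda$ with $\nabla f(y)=g$, which is unique up to a constant. Its output $x$ will satisfy

$$
\|D_f(x)\|_2\le\tfrac14\big(\|y-x_f\|+r\big).\tag{10}
$$

If the procedure is given $g=\nabla f(y)+e$ instead, the inequalities above yield

$$
\|D_f(x)\|_2\le\tfrac14\big(\|y-x_f\|_2+r\big)+\tfrac9{4\lambda}\|e\|_2 .\tag{11}
$$

By conditioning, $y$ and $e$ may be random in (11).

**Terminal calls.** If $\lambda\ge5L$, return $x=y-g/\lambda$, without any query. Then $\|x-x_f\|=\|\nabla F(y)-\nabla F(x_f)\|/\lambda\le\|y-x_f\|/5$. Since $D_f(x)\le\sqrt{6/5}\,\|x-x_f\|$, (10) holds.

**Other calls.** Fix $m\ge4$, a power of $4$, and set

$$
\gamma=10^{-6},\qquad T=64m=4^J,\qquad Q=\lceil\log_2(m^2/\gamma)\rceil,\qquad\Lambda=m^2\lambda.
$$

Assume that (10) holds with $\Lambda$ in place of $\lambda$. For each $v$, let

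$$
\varphi_v=f+\tfrac{\Lambda-\lambda}2\|\cdot-v\|^2\in\mathcal F_\Lambda,
$$

with minimizer $P(v)$ and minimum $\bar f(v)$. The Moreau envelope $\bar f$ is $\Lambda$-smooth and $(\lambda/2)$-strongly convex. It has the same minimizer and minimum as $f$, and $\nabla\bar f(v)=(\Lambda-\lambda)(v-P(v))$. Both $\|P(v)-x_f\|$ and $\|v-P(v)\|$ are at most $\|v-x_f\|$. Put $\rho=\|y-x_f\|+r$ and $\Delta(v)=\rho+\|v-x_f\|$.

At any point $u$, we estimate $\nabla f(u)$ by

$$
g+\lambda(u-y)+\sum_iw_i\big(\nabla\psi_i(u)-\nabla\psi_i(y)\big),
$$

where $w$ is drawn from a minimax strategy with error $\gamma\lambda r$ under $\mathcal M_r$. The surveyed population has $\mathcal M_r$-seminorm at most $\max\{2,\|u-y\|/r\}$. The root mean square error is thus at most

$$
\gamma\lambda\big(2r+\|u-y\|\big)\le\gamma\lambda\big(2\Delta(v)+\|u-P(v)\|\big).
$$

Adding $(\Lambda-\lambda)(u-v)$ gives an estimate of $\nabla\varphi_v(u)$ with the same error.

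For $0\le\ell\le J$, let $r_\ell=2^\ell\gamma r/m^2$. *Routine $\ell$ at $v$* starts from $u_0=v$ and performs $Q$ steps

$$
u_{t+1}=\operatorname{Solve}\big(\Lambda,r_\ell;\ u_t,\ \text{fresh estimate of }\nabla\varphi_v(u_t)\big).
$$

By (11),

$$
\|D_{\varphi_v}(u_{t+1})\|_2\le\tfrac12\|u_t-P(v)\|_2+\tfrac14r_\ell+\tfrac92\gamma m^{-2}\Delta(v).
$$

Iterating this inequality,

$$
\|D_{\varphi_v}(u_Q)\|_2\le2^{-Q}\Delta(v)+\tfrac12r_\ell+9\gamma m^{-2}\Delta(v)\le11\cdot2^\ell\gamma m^{-2}\Delta(v).\tag{12}
$$

Since $11\gamma m^{-2}\le1/(7T^2)$, the estimates $(\Lambda-\lambda)(v-u_Q)$ satisfy the hypothesis of Lemma 4 for $\bar f$. That lemma produces a point $\theta_T$ with $\mathbb E\bar f(\theta_T)-f(x_f)\le\lambda\rho^2/256$. Strong convexity then gives $\|\Delta(\theta_T)\|_2\le2\rho$.

Finally, run routine $0$ at $\theta_T$ and return its last point $x$. Since $f\le\varphi_{\theta_T}$, (12) gives

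$$
\mathbb ED_f(x)^2\le\frac{\rho^2}{128}+m^2\,\mathbb ED_{\varphi_{\theta_T}}(x)^2\le\frac{\rho^2}{128}+(22\gamma\rho)^2\le\frac{\rho^2}{16}.
$$

This proves (10).

**The initial call.** Let $\lambda_0=\varepsilon/(15R^2)$ and $f=F+\frac{\lambda_0}2\|\cdot\|^2$, so that $\|x_f\|\le R$. Obtain an estimate $g$ of $\nabla F(0)$ from a survey with error $\lambda_0R$, and run $\operatorname{Solve}(\lambda_0,R;0,g)$. By (11), $\|D_f(x)\|_2\le3R$. Hence $\mathbb EF(x)-\min F\le5\lambda_0R^2=\varepsilon/3$.

**The cost.** Label a call at depth $h$ by the routines $(\ell_1,\dots,\ell_h)$ leading to it, and set $k=4^{\ell_1+\dots+\ell_h}\le(64m)^h$. Its parameters are

$$
\lambda=m^{2h}\lambda_0,\qquad r=\gamma^hm^{-2h}\sqrt k\,R.
$$

A nonterminal call has $m^{2h}<75\kappa$, so $h<h_*:=\lceil\log(75\kappa)/(2\log m)\rceil$. Put $\eta=\gamma^{h_*}\varepsilon/75$. Since $k^2\le\gamma^{-h}m^{2h}$, every nonterminal call satisfies

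$$
k\le\sqrt{LR^2/\eta},\qquad r\le R/k^{3/2},\qquad\gamma\lambda r\ge\eta\sqrt k/R.
$$

Each of its surveys therefore costs at most $2\mathfrak C(\eta)/k$ queries on average.

On average, a call makes at most $3QJ4^\ell$ recursive calls through routine $\ell$, each preceded by one survey. It thus performs at most $256QJm$ surveys. The expected number of calls with a given label is at most $(3QJ)^hk$, and there are $(J+1)^h$ labels at depth $h$. The factors $k$ cancel. Including the initial survey, the expected cost is at most

$$
\Big(1+512\,QJm\sum_{h<h_*}\big(3QJ(J+1)\big)^h\Big)\mathfrak C(\eta)\le m\,(C\log m)^{3h_*}\,\mathfrak C(\eta).
$$

Choose $\log m\asymp\sqrt{\log\kappa\,\log\log\kappa}$. Then both this prefactor and $\varepsilon/\eta$ are at most $\omega$. ∎

### Proof of Corollary 1

The instances of Theorem 1 are $\mu$-strongly convex, which gives the lower bound.

For the upper bound, subtract $\frac\mu2\|\cdot\|^2$ from every loss. This preserves Assumption 2, and the original risk now belongs to $\mathcal F_\mu$. Starting from $0$, repeatedly survey its gradient with error $\mu R/15$ and call $\operatorname{Solve}(\mu,R;\cdot,\cdot)$. By (11), after $t$ rounds the output satisfies $\|D(x)\|_2\le4^{-t}R_0+\frac8{15}R$. This is at most $\frac45R$ after $O(\log(2R_0/R))$ rounds, and the expected excess risk is then below $\varepsilon/3$. Since $\mu\ge\lambda_0$, the preceding cost bound applies to each round. ∎
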